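# Variance-Reduced PCA without the Quadratic Dependence on the Eigen-gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-reduced algorithms find the first principal component in time equal to the input size $N$ plus a term quadratic in the inverse eigen-gap $1/\Delta$. We give an algorithm with runtime $\tilde O(N+sr/\Delta)$, where $r$ is the stable rank and $s$ is the geometric mean of the largest row and column sparsities of the data. For every fixed $\theta>1/2$, it can also attain $\tilde O(N+s\sqrt{r\rho}/\Delta^{\theta})$, where $\rho$ is the relative rank of the top eigenvalue. When eigenvalues do not cluster at the top, this brings the exponent of $1/\Delta$ in the additive term from $2$ to nearly $1/2$. The algorithm nests mini-batches of geometrically increasing sizes. We also give a reduction showing that a polynomial improvement of the first bound, over a wide range of sparsities, would beat the Lanczos method on general dense matrices.

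## 1 Introduction

Let $A=[a_1\,\dots\,a_n]\in\mathbb R^{d\times n}$ be a data matrix and let $C=AA^T$. (The usual factor $1/n$ plays no role here.) Principal component analysis (PCA) asks for a solution of

$$\text{maximize } w^TCw\quad\text{subject to }\|w\|=1. \tag{1}$$

Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $C$ and $u_1,\dots,u_d$ for orthonormal eigenvectors. Put $\Delta_j=1-\lambda_j/\lambda_1$ and $\Delta=\Delta_2$. Let $N$ be the number of nonzeros of $A$. Suppose each data vector (column) has at most $s_1$ nonzeros and each feature (row) has at most $s_2$. We use

$$s=\sqrt{s_1s_2},\qquad r=\sum_j\frac{\lambda_j}{\lambda_1},\qquad \rho=\frac1\Delta+\sum_{j\ge2}\frac{\lambda_j}{\lambda_1-\lambda_j}.$$

Here $r$ is the stable rank and $\rho$ is the relative rank of Jirak and Wahl (2023). They satisfy $r\le\rho\le r/\Delta$. The ratio $\rho/r$ is an average inverse gap, so it can be small even when $\Delta$ is tiny.

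The Lanczos method solves (1) in time $\tilde O(N/\sqrt\Delta)$ (Kuczyński and Woźniakowski, 1992). Using the variance reduction of Johnson and Zhang (2013), Shamir (2015) replaced this product by a sum, whose second term is proportional to $1/\Delta^2$. For strongly convex problems the corresponding term is linear in the condition number, and Shamir asked whether the square is needed for PCA.

Later work kept the square. Xu et al. (2018) added momentum to reduce the number of iterations. Kim and Klabjan (2020) showed that their VR Power and VR HB Power methods have the same $1/\Delta^2$ runtime for every mini-batch size, and called this runtime optimal. Combining shift-and-invert (Garber and Hazan, 2015) with importance sampling, Garber et al. (2016) obtained $\tilde O(N+s_1r/\Delta^2)$ and an accelerated version with the same near-linear range. Gupta and Sidford (2018) also sampled coordinates. They replaced $s_1$ by $\bar s+\sqrt{r\bar s}$, where $\bar s$ is the numerical sparsity of the data vectors. Recent sketching and column-sampling methods (Chenakkod and Dereziński, 2026; Bhattacharjee et al., 2026) address coarser accuracy, with cost polynomial in the inverse error.

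**Table 1:** Runtimes up to logarithmic factors. The second and third rows assume data vectors of equal norm. The third column gives the gaps for which the bound is $\tilde O(N)$ when $n=d$, $s_1=s_2$ and $N=ns$.

| Algorithm | Total Runtime | Near-linear if | Reference |
|---|---|---|---|
| Lanczos | $N/\sqrt\Delta$ | $\Delta=\Omega(1)$ | Kuczyński and Woźniakowski (1992) |
| VR-PCA (warm start) | $N+s_1r^2/\Delta^2$ | $\Delta\ge r/\sqrt n$ | Shamir (2015) |
| VR (HB) Power | $d(n+r^2/\Delta^2)$ | $\Delta\ge r/\sqrt n$, dense data | Kim and Klabjan (2020) |
| Shift-and-invert | $N+s_1r/\Delta^2$ | $\Delta\ge\sqrt{r/n}$ | Garber et al. (2016) |
| Accelerated shift-and-invert | $N+N^{3/4}(s_1r)^{1/4}/\sqrt\Delta$ | $\Delta\ge\sqrt{r/n}$ | Garber et al. (2016) |
| **Nested VR Power** | $N+sr/\Delta$ | $\Delta\ge r/n$ | **This paper** |
| **Nested VR Power** | $N+s\sqrt{r\rho}/\Delta^\theta$ | $\Delta\ge(r/n)^{1/\theta}$, $\rho=\tilde O(r)$ | **This paper** |

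Our starting point is the batch-size invariance found by Kim and Klabjan. It holds because the variance of their estimator is inversely proportional to its cost. We use an estimator for which this is false. It treats the most influential data vectors and features exactly and samples entries from the rest. A larger budget then pays off twice, since more entries are sampled and the sampled part has less influence. The variance bound falls with the square of the budget. Averaging many small batches would waste this gain, so we use a few large batches to correct many smaller ones, recursively.

Several ingredients are known:

- Entry sampling goes back to Achlioptas and McSherry (2007). It is used inside iterations by Gupta and Sidford (2018), whose estimator is the closest to ours, and by Bakshi and Tang (2024).
- Exact treatment of a heavy part appears in Petruzielo et al. (2012), and nested batch sizes in Zhou et al. (2018).
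- The recursion follows multilevel preconditioning (Axelsson and Vassilevski, 1989; Spielman and Teng, 2014; Dereziński and Sidford, 2025) and the accelerated proximal point method (Frostig et al., 2015).
- Weights are estimated by random projection, as in Spielman and Srivastava (2011).
- The outer loop is the shift search of Garber and Hazan (2015), in the gap-free form of Allen-Zhu and Li (2016).

The new elements are the estimator with resolvent-based weights on both sides of $A$, the recursion that exploits it, and the reduction. The contributions are as follows.

1. We solve PCA from a random start in time $\tilde O(N+sr/\Delta)$. When $s_2=O(s_1)$, this equals the variance-reduced runtime for ridge regression with regularizer $\Delta\lambda_1$, and answers Shamir's question affirmatively.
2. For every fixed $\theta\in(1/2,1]$ we obtain $\tilde O(N+s\sqrt{r\rho}/\Delta^\theta)$. If $\rho=\tilde O(r)$, this is nearly the Lanczos iteration count, at an amortized cost per iteration of $sr$ in place of $N$.
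3. We show that improving $sr/\Delta$ polynomially, or replacing $s$ by $s_1$, would give a quadratic-time algorithm for dense eigenproblems with polynomially small gaps. This applies to all algorithms, with no oracle or memory restriction.

Section 2 describes the algorithm and Section 3 states the results. Section 4 discusses implementation and Section 5 compares runtimes on an example. All proofs are in the supplementary material.

## 2 A Nested Variance-Reduced Algorithm for PCA

Zero rows and columns are deleted, so $n,d\le N$. We assume $s_1\le s_2$; otherwise we work with $A^T$, as explained in the proof of Theorem 3.5. The algorithm first rescales $A$ so that $\lambda_1\in[1/2,1]$. It then builds shifts $2=\mu_0>\mu_1>\dots>\lambda_1$ and solves systems in

$$M_\ell=\mu_\ell I-C,\qquad\text{whose smallest eigenvalue is } g_\ell=\mu_\ell-\lambda_1 .$$

Fix $\theta\in(1/2,1]$. For a constant $K$, set

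$$\nu=K^{-2},\quad \beta=(1-K^{-1/2})^2,\quad T=\lceil\sqrt K\log K\rceil,\quad J=\lceil8\log K\rceil .$$

We take $K$ large enough, depending only on $\theta$, that

$$184(2T+3)\le K,\qquad JT\le(K/3)^\theta. \tag{2}$$

### 2.1 Mini-Batch Products

Fix a level $\ell$ and write $M=M_\ell$. The level has weights $\alpha_i$ on data vectors and $\alpha'_j$ on features satisfying

$$\|M^{-1}a_i\|^2\le\alpha_i\le9\|M^{-1}a_i\|^2,\qquad \|M^{-1}Ce_j\|^2\le\alpha_j'\le9\|M^{-1}Ce_j\|^2. \tag{3}$$

Let $W=\sum_i\alpha_i+\sum_j\alpha'_j$, $F=\|A\|_F^2$ and $H=s\sqrt{FW}$.

An *$m$-sample* of a matrix $X$ is the average of $m$ independent draws. Each draw equals $(\|X\|_F^2/X_{kl})e_ke_l^T$ with probability $X_{kl}^2/\|X\|_F^2$. The sample of a zero matrix is zero.

The random matrix $\hat C_\ell$ is defined according to which of $N$, $s_1W$ and $H$ is smallest.

* **Exact product** (if $N$ is smallest). Take $\hat C_\ell=C$.
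* **Data batch** (if $s_1W$ is smallest). Average $\lceil W/\nu^2\rceil$ independent draws of $a_ia_i^T/\pi_i$, where $i$ has probability $\pi_i\propto\alpha_i$.
* **Two-sided batch** (if $H$ is smallest). Put
$$m=\lceil33H/\nu^2\rceil,\qquad\tau_1=s_1W/H,\qquad\tau_2=s_2W/H.$$
Form $A_1$ by keeping the columns of $A$ with $\alpha_i>\tau_1$ and replacing the rest of $A$ by an $m$-sample of it. Independently, form $A_2$ in the same way, keeping the rows with $\alpha'_j>\tau_2$. Take $\hat C_\ell=A_2A_1^T$, applied one factor at a time.

Every use of $\hat C_\ell$ draws new samples.

### 2.2 Nested VR Power

Algorithm 1 approximates $M_\ell^{-1}v$. The procedure Crude applies heavy-ball iteration to the solver of the previous level. The procedure Fine sharpens Crude using mini-batch residuals, and Solve sharpens it using exact residuals. The small failure probability $p'$ is fixed in the proof of Theorem 3.5.

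**Algorithm 1** Nested solvers

> $\mathrm{Crude}_0(v)$: **return** $v/2$
>
> $\mathrm{Crude}_\ell(v)$, for $\ell\ge1$:
> 1. $x_{-1}\leftarrow0$, $x_0\leftarrow0$, $\gamma\leftarrow\mu_{\ell-1}-\mu_\ell$
> 2. **for** $t=0,\dots,T-1$: $\ x_{t+1}\leftarrow(1+\beta)\,\mathrm{Fine}_{\ell-1}(v+\gamma x_t)-\beta x_{t-1}$
> 3. **return** $x_T$
>
> $\mathrm{Fine}_\ell(v)$:
> 1. $v'\leftarrow\hat C_\ell v$, $x\leftarrow0$
> 2. **repeat** $J$ times: $\ x\leftarrow x+\mathrm{Crude}_\ell(v'-\mu_\ell x+\hat C_\ell x)$
> 3. **return** $(v+x)/\mu_\ell$
>
> $\mathrm{Solve}_\ell(v,\omega)$:
> 1. $x\leftarrow0$
> 2. **repeat** $\lceil\log_2(1/(\omega\sqrt{p'}))\rceil$ times: $\ x\leftarrow x+\mathrm{Crude}_\ell(v-M_\ell x)$
> 3. **return** $x$

The first step of Fine replaces the right-hand side by a sparse one, so long vectors are not passed down the recursion. Algorithm 2 constructs the levels one at a time.

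**Algorithm 2** Nested VR Power

> **Parameters:** resolution $\delta$, accuracy $\epsilon$; $\ \chi=p'/\sqrt d$, $\ k=\lceil2K\log(4/(\chi\sqrt\epsilon))\rceil$, $\ h=\lceil80\log(4N/p')\rceil$
>
> Draw a uniform unit vector $\xi$ and rescale $A$ so that $C$ is divided by $2\|C^k\xi\|^{1/k}$. Set $\mu_0\leftarrow2$.
>
> **for** $\ell=0,1,\dots$
> 1. Draw a uniform unit vector $w$. **Repeat** $k$ times: $w\leftarrow\mathrm{Solve}_\ell(w,\chi\sqrt\epsilon/(8k))$.
> 2. $\hat g\leftarrow\|w\|^{-1/k}$. **If** $\hat g\le\delta/4$, **return** $w/\|w\|$.
> 3. Draw $\Xi\in\mathbb R^{d\times h}$ with independent entries $\pm1/\sqrt h$. Apply $\mathrm{Solve}_\ell(\cdot,\hat g/(16\sqrt d))$ to each column to obtain $Z$.
> 4. Set the level-$\ell$ weights $\alpha_i\leftarrow4\|Z^Ta_i\|^2$ and $\alpha'_j\leftarrow4\|Z^TCe_j\|^2$.
> 5. $\mu_{\ell+1}\leftarrow\mu_\ell-(1-2/K)\hat g$.

## 3 Convergence Analyses

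### 3.1 Notation

Norms are Euclidean or spectral unless marked. For a random vector, $\|x\|_{L^2}=(E\|x\|^2)^{1/2}$. A randomized procedure is an *$\varepsilon$-solver* for $M$ if, for every fixed $v$, its output $x$ satisfies $\|x-M^{-1}v\|_{L^2}\le\varepsilon\|M^{-1}v\|$. Each call uses fresh randomness, so the guarantee also holds conditionally on a random input.

We count exact real arithmetic operations and random draws. The notation $\tilde O$ hides constants depending on $\theta$ and powers of $\log(2N/(\delta\epsilon p))$, where $p$ is the failure probability. Define

$$R(g)=\sum_j\frac{\lambda_j/\lambda_1}{(\Delta_j+g)^2},\qquad B(g)=\min\Big\{N,\ \min(s_1,s_2)R(g),\ s\sqrt{rR(g)}\Big\}. \tag{4}$$

Level $\ell$ is *ready* if $\lambda_1\in[1/2,1]$ and, for every $i<\ell$, the level-$i$ weights satisfy (3) and

$$g_i/K\le g_{i+1}\le3g_i/K. \tag{5}$$

### 3.2 Nested VR Power

Lemmas 3.1 to 3.3 concern fixed shifts and weights.

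**Lemma 3.1.** *Suppose $1/2\le\lambda_1\le1$, $\lambda_1<\mu_\ell\le2$, and (3) holds at level $\ell$. Then for every $x$,*

$$\|M_\ell^{-1}(\hat C_\ell-C)x\|_{L^2}\le\nu\|x\|.$$

*After $O(N)$ preprocessing, computing $\hat C_\ell x$ takes time $\tilde O(B(g_\ell))$, and the result has $O(B(g_\ell))$ nonzeros.*

The error is measured only after applying $M_\ell^{-1}$. It may therefore be far larger than $g_\ell$ along eigenvectors away from the top of the spectrum. The two-sided batch has size proportional to $\sqrt{R(g)}$, whereas the data batch has size proportional to $R(g)$. This square root is the source of the speedup.

**Lemma 3.2.** *If level $\ell$ is ready, then $\mathrm{Crude}_\ell$ is a $1/2$-solver for $M_\ell$. If (3) also holds at level $\ell$, then $\mathrm{Fine}_\ell$ is a $23\nu$-solver for $M_\ell$.*

Both accuracies are constants, so errors do not accumulate across levels.

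**Lemma 3.3.** *If level $\ell$ is ready and $g_\ell\ge\delta/(8K)$, then a call to $\mathrm{Crude}_\ell$ takes time*

$$\tilde O\Big(N+\max_{i<\ell}\,(g_i/g_\ell)^\theta B(g_i)\Big).$$

Thus the small batches are used often and the large batches rarely. The next lemma shows that the outer loop maintains its own hypotheses.

**Lemma 3.4.** *Suppose level $\ell$ is ready and $g_\ell\ge\delta/(8K)$. With probability at least $1-(k+h+2)p'$, iteration $\ell$ of Algorithm 2 has one of two outcomes. Either it returns a vector satisfying (6) below, or $g_\ell>\delta/8$ and level $\ell+1$ is ready.*

**Theorem 3.5.** *Fix $\theta\in(1/2,1]$. Let $A\neq0$, $\delta\in(0,1]$ and $\epsilon,p\in(0,1)$. With probability at least $1-p$, Nested VR Power returns a unit vector $w$ with*

$$\sum_{j:\ \lambda_j\le(1-\delta)\lambda_1}(u_j^Tw)^2\le\epsilon \tag{6}$$

*in time*

$$\tilde O\Big(N+\max_{\delta\le g\le1}(g/\delta)^\theta B(g)\Big).$$

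The theorem needs neither an eigen-gap nor a warm start. In particular, (6) gives $w^TCw\ge(1-\delta)(1-\epsilon)\lambda_1$. Taking $\delta=\Delta$ yields the main result.

**Corollary 3.6.** *If $\Delta>0$, a unit vector with $(u_1^Tw)^2\ge1-\epsilon$ can be found with probability $1-p$ in time*

$$\tilde O(N+sr/\Delta).$$

*For every fixed $\theta\in(1/2,1]$, it can also be found in time*

$$\tilde O\Big(N+\Delta^{-\theta}\min\big\{s\sqrt{r\rho},\ \sqrt{Nsr},\ N^{3/4}(s_1r)^{1/4},\ N\big\}\Big).$$

The last two entries of the minimum recover the bounds for accelerated shift-and-invert and Lanczos, up to an arbitrarily small power of $1/\Delta$. The first two are new.

### 3.3 A Barrier to Faster Algorithms

The *dense eigenproblem* with parameters $(m,\delta)$ is the following. We are given a positive semidefinite $G_0$ of order $m/2$ with $\|G_0\|\le1$, whose two largest eigenvalues differ by at least $\delta$. We must find a unit vector whose squared inner product with the top eigenvector is at least $0.9$.

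Lanczos takes time $\tilde O(m^2/\sqrt\delta)$. Its number of matrix-vector products is optimal in high dimension (Simchowitz et al., 2018). We know of no $m^{2+o(1)}$ algorithm for $\delta=m^{-c}$ with any fixed $c>0$.

**Theorem 3.7.** *Let $m\ge4$ and $t_1\ge t_2\ge1$ be powers of two with $t_1t_2\le m$. From an instance of the dense eigenproblem, one can construct in time $\tilde O(m^2)$ a data matrix that, with probability at least $0.9$, satisfies*

$$N\le3m^2,\quad r\le5m,\quad s_1\le\frac{2m}{t_1},\quad s_2=\tilde O\Big(\frac m{t_2}\Big),\quad \Delta=\tilde\Omega\Big(\frac{\delta^2}{\sqrt{t_1t_2}}\Big).$$

*On the same event, any unit $w$ with $(u_1^Tw)^2\ge0.99$ yields a solution of the dense eigenproblem in time $\tilde O(m^2)$.*

For every choice of $t_1$ and $t_2$, these instances have $sr/\Delta=\tilde O(m^2/\delta^2)$. The combination $sr/\Delta$ is therefore unchanged as the sparsities vary.

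**Corollary 3.8.** *Let $c\in(0,1)$. Suppose PCA can be solved to accuracy $0.01$, with probability $0.9$, within one of the following times:*

1. *$\tilde O(N+(sr/\Delta)^{1-c})$, on any one of the families in Theorem 3.7;*
2. *$\tilde O(N+sr/\Delta^{1-c})$;*
3. *$\tilde O(N+s_1r/\Delta^{2-c})$, even just for $s_1\le2$.*

*Then the dense eigenproblem with $\delta\ge m^{-c/8}$ can be solved with probability $0.8$ in time $\tilde O(m^2)$.*

So the square cannot be removed with $s_1$ alone as the coefficient unless Lanczos can be beaten. This is a reduction, not an unconditional lower bound. Near-quadratic matrix multiplication would solve the dense eigenproblem by repeated squaring.

## 4 Practical Considerations

The batch sizes and shifts are computed from the data, so no estimate of $\lambda_2$, $r$ or $\rho$ is needed. The resolution $\delta$ enters only through the stopping test and the failure probability $p'$. If $\Delta$ is unknown, one can run $\delta=1,1/2,1/4,\dots$ with summable failure probabilities. Every output with $\delta\le\Delta$ is then accurate, and the first such output appears within the time of Corollary 3.6.

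The constants in (2) were chosen for short proofs and are large. We have not analyzed rounding errors, and we report no experiments.

## 5 Runtime Comparison

Let $n=d$, $s_1=s_2=s$ and $N=ns$; dense square matrices are included. Suppose the top $k\ge2$ eigenvalues are evenly spaced, $\lambda_j=1-(j-1)/k$, and the others sum to at most $k$. Then $\Delta=1/k$, $r=\Theta(k)$ and $\rho=O(k\log k)$.

The Lanczos bound is $\tilde O(N\sqrt k)$. Shift-and-invert takes $\tilde O(N+sk^3)$, and its bound is near-linear only for $k\le n^{1/3}$, with or without acceleration. Corollary 3.6 gives $\tilde O(N+sk^{1+\theta})$. This is near-linear for $k\le n^{2/3-c}$, for any fixed $c>0$.

The gain is not universal. The term $sr/\Delta$ is below $s_1r/\Delta^2$ only if $s_2<s_1/\Delta^2$, and otherwise the algorithm can fall back on data batches. Our bounds are also incomparable with those of Gupta and Sidford (2018) when the numerical sparsity is much smaller than $s_1$.

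## 6 Conclusion

The $1/\Delta^2$ term of variance-reduced PCA can be replaced by $sr/\Delta$, and by nearly $sr/\sqrt\Delta$ when the relative rank is comparable to the stable rank. The first bound cannot be improved polynomially without beating Lanczos on dense matrices. We leave open whether $\theta=1/2$ is attainable with only logarithmic overhead, and whether the reduction extends to every value of $\rho$.

## A Supplementary Material

Vectors are stored as search trees of their nonzero entries. Discrete distributions are sampled by binary search in prefix sums. Both cost a logarithmic factor.

### A.1 Main Results

#### A.1.1 Nested VR Power

**Proof of Lemma 3.1.** Write $M=M_\ell$ and $\mu=\mu_\ell$. Since $C^2\preceq C$, (3) gives

$$\operatorname{tr}(CM^{-2})\le W\le18\operatorname{tr}(CM^{-2}).$$

Moreover, $\operatorname{tr}(CM^{-2})=R(g_\ell/\lambda_1)/\lambda_1$ lies in $[1/8,\,2R(g_\ell)]$, and $1/2\le F\le r$. Hence the smallest of $N$, $s_1W$ and $H$ is $O(B(g_\ell))$, and rounding the batch sizes up costs only a constant factor. The exact product needs no further argument.

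*Data batch.* The estimator is unbiased and $\pi_i\ge\alpha_i/W$. Its mean squared error is at most

$$\frac{\nu^2}{W}\sum_i\frac{\|M^{-1}a_i\|^2(a_i^Tx)^2}{\pi_i}\le\nu^2x^TCx\le\nu^2\|x\|^2 .$$

It reads $O(s_1W)$ entries.

*Two-sided batch.* At most $W/\tau_1$ columns and $W/\tau_2$ rows are kept. Each of these two groups contains at most $H$ nonzeros, so $A_1$ and $A_2$ have $O(H)$ nonzeros. Since $H\le s_1W$ in this case, $\tau_2\ge\tau_1\ge1$. Also

$$\frac Fm s_2\tau_1=\frac Fm s_1\tau_2=\frac{Fs^2W}{mH}=\frac Hm\le\frac{\nu^2}{33}. \tag{7}$$

Let $y=A_1^Tx$. Then

$$(\hat C_\ell-C)x=A(y-A^Tx)+(A_2-A)y .$$

A sampled data vector has $\|M^{-1}a_i\|^2\le\tau_1$, and each feature occurs in at most $s_2$ data vectors. Apply Lemma A.1 to the sampled part of $A^T$, first with $L=M^{-1}A$ and then with $L=I$. By (7),

$$E\|M^{-1}A(y-A^Tx)\|^2\le\frac{\nu^2}{33}\|x\|^2,\qquad E\|y\|^2\le\Big(1+\frac{Fs_2}m\Big)\|x\|^2\le2\|x\|^2 .$$

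Next, $\mu M^{-1}=I+M^{-1}C$ and $\mu\ge1/2$. So a sampled feature satisfies

$$\|M^{-1}e_j\|\le2(1+\sqrt{\tau_2})\le4\sqrt{\tau_2}.$$

Each data vector has at most $s_1$ nonzeros. Conditionally on $y$, apply Lemma A.1 with $L=M^{-1}$. This gives

$$E\|M^{-1}(A_2-A)y\|^2\le16\,\frac Fms_1\tau_2\,E\|y\|^2\le\frac{32\nu^2}{33}\|x\|^2 .$$

The second error has mean zero given $y$, so the two mean squared errors add. Their sum is at most $\nu^2\|x\|^2$. ∎

**Proof of Lemma 3.2.** We use induction on $\ell$. For $\ell=0$,

$$M_0^{-1}v-v/2=(C/2)M_0^{-1}v,$$

so $\mathrm{Crude}_0$ is a $1/2$-solver.

*From $\mathrm{Crude}_\ell$ to $\mathrm{Fine}_\ell$.* Drop the subscript $\ell$. Condition on $v'$ and put $x^*=M^{-1}v'$. Let $x_t$ be the iterate after $t$ repetitions, and let $\mathcal E_t=\|x_t-x^*\|_{L^2}$.

The next input to Crude is $M(x^*-x_t)+e$, where $e=(\hat C-C)x_t$. Thus $x_{t+1}-x^*$ is $M^{-1}e$ plus the error of Crude. Lemma 3.1 gives $\|M^{-1}e\|_{L^2}\le\nu(\mathcal E_t+\|x^*\|)$. Since $\nu\le1/6$,

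$$\mathcal E_{t+1}\le\|M^{-1}e\|_{L^2}+\tfrac12\big(\mathcal E_t+\|M^{-1}e\|_{L^2}\big)\le\tfrac34\mathcal E_t+\tfrac32\nu\|x^*\| .$$

As $(3/4)^J\le\nu$, we obtain $\mathcal E_J\le7\nu\|x^*\|$.

Now remove the conditioning. Let $z=M^{-1}v$, so that $\mu z=v+Cz$ and $\|v\|\le2\|z\|$. Lemma 3.1 gives $\|x^*-Cz\|_{L^2}\le2\nu\|z\|$, and hence $\|x^*\|_{L^2}\le\frac43\|z\|$. Therefore

$$\Big\|\frac{v+x_J}\mu-z\Big\|_{L^2}\le2\Big(\frac{28}3\nu+2\nu\Big)\|z\|\le23\nu\|z\| .$$

*From $\mathrm{Fine}_{\ell-1}$ to $\mathrm{Crude}_\ell$.* Let $x^*=M_\ell^{-1}v$ and $G=\gamma M_{\ell-1}^{-1}$. By (5), the eigenvalues of $G$ lie in $[0,1-1/K]$. Put $\varepsilon_t=x_t-x^*$. Since $M_{\ell-1}=M_\ell+\gamma I$,

$$M_{\ell-1}^{-1}(v+\gamma x_t)=x^*+G\varepsilon_t .$$

It follows that

$$\varepsilon_{t+1}=(1+\beta)(G\varepsilon_t+\xi_t)-\beta\varepsilon_{t-1},\qquad\varepsilon_0=\varepsilon_{-1}=-x^*,$$

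where the error $\xi_t$ of Fine satisfies $\|\xi_t\|_{L^2}\le23\nu(\|x^*\|+\|\varepsilon_t\|_{L^2})$. With the polynomials $f_t$ of Lemma A.2,

$$\varepsilon_t=-(f_t-\beta f_{t-1})(G)\,x^*+(1+\beta)\sum_{i<t}f_{t-1-i}(G)\,\xi_i .$$

That lemma and $\nu=K^{-2}$ give

$$\|\varepsilon_t\|_{L^2}\le(2t+1)\beta^{t/2}\|x^*\|+\frac{46}K\Big(\|x^*\|+\max_{i<t}\|\varepsilon_i\|_{L^2}\Big).$$

By induction on $t\le T$ and (2), we have $\|\varepsilon_t\|_{L^2}\le(2T+2)\|x^*\|$, and the second term above is at most $\|x^*\|/4$. At $t=T$ we have $\beta^{T/2}\le1/K$, so the first term is also at most $\|x^*\|/4$. ∎

**Proof of Lemma 3.3.** By (5), $\ell=O(\log(2/\delta))$. For $i<\ell$, the call makes

$$T(J+1)(JT)^{\ell-1-i}\le2(JT)^{\ell-i}$$

products with $\hat C_i$. By (2) and (5), $(JT)^{\ell-i}\le(g_i/g_\ell)^\theta$. Put

$$S=\sum_{i<\ell}(g_i/g_\ell)^\theta B(g_i).$$

By Lemma 3.1, all these products together take time $\tilde O(S)$, and their outputs have $O(S)$ nonzeros in total.

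It remains to count vector operations. Consider a call to $\mathrm{Fine}_i$. Let $U$ be the union of the supports of all mini-batch products computed during it, including those in nested calls. The input $v$ is used only in the first product and in the final addition. By induction, every vector formed during the call, other than its output, is supported in $U$.

Charge three kinds of work to this call: its own vector operations apart from the final addition, the vector operations of its children $\mathrm{Crude}_i$, and the final additions of their children $\mathrm{Fine}_{i-1}$. These are $O(JT)=O(1)$ operations on vectors supported in $U$.

Distinct calls at level $i$ contain disjoint sets of products, so their values of $|U|$ sum to $O(S)$. Over all levels the charges total $\tilde O(\ell S)$. The remaining operations, at the top of the recursion, cost $\tilde O(d)$. ∎

**Proof of Lemma 3.4.** Write $M=M_\ell$ and $g=g_\ell$. By Lemma 3.2, each repetition in Solve at least halves the $L^2$ error. By Markov's inequality, each call returns $x$ with $\|x-M^{-1}v\|\le\omega\|M^{-1}v\|$, except with probability $p'$. We assume that all $k+h$ calls succeed.

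*Estimating $g$.* Let $w_0$ be the initial unit vector. Except with probability $p'$, we have $|u_1^Tw_0|\ge\chi$, because $P(|u_1^Tw_0|<\chi)\le\chi\sqrt d$ for a uniform unit vector. Since $\|M^{-1}\|=1/g$, the iterate after $k$ solves with $\omega=\chi\sqrt\epsilon/(8k)$ satisfies

$$\|w-M^{-k}w_0\|\le\big((1+\omega)^k-1\big)g^{-k}\le\tfrac14\chi\sqrt\epsilon\,g^{-k}. \tag{8}$$

Hence $\frac\chi2g^{-k}\le\|w\|\le2g^{-k}$. By the choice of $k$,

$$(1-1/K)g\le\hat g\le(1+1/K)g. \tag{9}$$

*If the algorithm stops.* Then $g\le\delta/2\le\delta\lambda_1$. Every $\lambda_j\le(1-\delta)\lambda_1$ therefore has $\mu_\ell-\lambda_j\ge2g$. By (8), the projection of $w$ on the corresponding eigenvectors has norm at most

$$\big(2^{-k}+\tfrac14\chi\sqrt\epsilon\big)g^{-k}\le\tfrac12\chi\sqrt\epsilon\,g^{-k}\le\sqrt\epsilon\,\|w\| .$$

This proves (6).

*If it continues.* Then (9) gives $g>\delta/8$ and

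$$g_{\ell+1}=g-(1-2/K)\hat g\in[g/K,\,3g/K].$$

To verify (3), let $y$ range over the at most $2N$ vectors $a_i$ and $Ce_j$. By Lemma A.3(a), except with probability $p'$, each $\|\Xi^TM^{-1}y\|$ lies between $\frac34\|M^{-1}y\|$ and $\frac54\|M^{-1}y\|$. Since $\|\Xi\|_F=\sqrt d$,

$$\|Z-M^{-1}\Xi\|_F\le\frac{\hat g}{16g}\le\frac18 .$$

Also $\|y\|\le2\|M^{-1}y\|$. Thus $\|Z^Ty\|$ lies between $\frac12\|M^{-1}y\|$ and $\frac32\|M^{-1}y\|$, which is (3). ∎

**Proof of Theorem 3.5.** First assume $s_1\le s_2$. If $|u_1^T\xi|\ge\chi$, then $\|C^k\xi\|^{1/k}\in[\lambda_1/2,\lambda_1]$. So, except with probability $p'$, the rescaling puts $\lambda_1$ in $[1/2,1]$. Level $0$ is then ready and $g_0\ge1$.

Apply Lemma 3.4 repeatedly. Every level reached has $g_\ell\ge\delta/(8K)$, so by (5) the algorithm stops after $O(\log(2/\delta))$ levels. Take $p'=(c\,p\delta\epsilon/N)^2$, with $c>0$ a sufficiently small constant. The total failure probability is $O(p'\log^2(1/p'))\le p$.

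Each level makes $\tilde O(1)$ calls to Crude and $\tilde O(1)$ exact products, including those that compute $A^TZ$ and $CZ$. Lemma 3.3 bounds the cost of each call. All $g_i$ lie in $[\delta/(8K),\,3/2]$. Multiplying $g$ by a constant changes $R(g)$, and hence $B(g)$, by at most a constant factor. We may therefore restrict the maximum to $[\delta,1]$.

If $s_1>s_2$, apply the result to $A^T$. This leaves the nonzero eigenvalues and $B$ unchanged. From the output $w'$, return $Aw'/\|Aw'\|$. Multiplication by $A$ scales the $j$-th component by $\sqrt{\lambda_j}$. This cannot increase the share of the components with $\lambda_j\le(1-\delta)\lambda_1$, so (6) is preserved. ∎

**Proof of Corollary 3.6.** Take $\delta=\Delta$. For $g\in[\Delta,1]$ we have $R(g)\le r/g^2$ and $R(g)\le\rho/g$. Hence

$$B(g)\le\min\big\{N,\ s_1r/g^2,\ sr/g,\ s\sqrt{r\rho/g}\big\}.$$

For $\theta=1$, the third entry gives $(g/\Delta)B(g)\le sr/\Delta$.

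For general $\theta$, we have $(g/\Delta)^\theta B(g)\le\Delta^{-\theta}\sqrt g\,B(g)$. The fourth entry bounds $\sqrt g\,B(g)$ by $s\sqrt{r\rho}$, and the first bounds it by $N$. The geometric mean of the first and third entries gives $\sqrt{Nsr}$. The weighted geometric mean of the first two, with exponents $3/4$ and $1/4$, gives $N^{3/4}(s_1r)^{1/4}$. ∎

#### A.1.2 The Barrier

**Proof of Theorem 3.7.** Put $\tau=\sqrt{t_1t_2}$, so that $t_1\ge\tau$.

*Flattening.* Let $\Omega$ be a diagonal matrix of random signs times the orthogonal Hadamard matrix of order $m/2$ (Ailon and Chazelle, 2009). In time $O(m^2\log m)$, form

$$G=\begin{pmatrix}0&G_0\Omega\\ \Omega^TG_0&0\end{pmatrix}.$$

Its eigenvalues are $\pm\lambda_j(G_0)$. So $\|G\|\le1$, $\lambda_1(G)\ge\delta$ and $\lambda_1(G)-\lambda_2(G)\ge\delta$. Its top eigenvector is $u=(u_0;\Omega^Tu_0)/\sqrt2$, where $u_0$ is that of $G_0$.

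The rows of $G_0$ have norm at most one. By Hoeffding's inequality, with probability $0.99$ all entries satisfy $G_{pq}^2\le L/m$, where $L=O(\log m)$. We condition on this event.

*Construction.* There are $d=mt_2$ features, indexed by $(q,j)\in[m]\times[t_2]$. Define $V\in\mathbb R^{d\times m}$ by $Ve_q=t_2^{-1/2}\sum_je_{(q,j)}$. Its columns are orthonormal.

Independently for each $p\in[m]$, draw a uniform partition of $[m]$ into parts $P_{p,1},\dots,P_{p,t_1}$ of equal size. Also draw independent uniform labels $j(p,q)\in[t_2]$. Set

$$x_{p,i}=\sum_{q\in P_{p,i}}G_{pq}\,e_{(q,j(p,q))},\qquad y_p=\sum_ix_{p,i},\qquad X_p=\sum_ix_{p,i}x_{p,i}^T .$$

Let $Y=[y_1\,\dots\,y_m]$, $X=\sum_pX_p$ and $\kappa=\max_fX_{ff}$. Write $X^\circ$ for $X$ with its diagonal removed, and similarly for other matrices.

For an $\eta>0$ fixed below, the data vectors are

$$t_1^{-1/2}Ve_p+\eta x_{p,i}\quad\text{for all }p,i,\qquad\text{and}\qquad\eta\sqrt{\kappa-X_{ff}}\,e_f\quad\text{for all features }f.$$

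Let $Q=I-VV^T$. Since $V^TY=G/\sqrt{t_2}$, summing the outer products gives

$$C-\eta^2\kappa I=C_0+\frac\eta{\sqrt{t_1}}\big(QYV^T+VY^TQ\big)+\eta^2X^\circ,\qquad C_0=V\Big(I+\frac{2\eta}\tau G\Big)V^T. \tag{10}$$

*Random estimates.* We claim that for some $\Lambda=O(\log^2m)$ with $\Lambda\ge1$, with probability at least $0.97$,

$$\kappa\le\Lambda/t_2,\qquad\|Y\|^2\le\Lambda,\qquad\|X^\circ\|\le\Lambda/\tau. \tag{11}$$

For the first bound, each feature is selected for a $\mathrm{Binomial}(m,1/t_2)$ number of indices $p$. By Chernoff's bound, all these numbers are $O(m\log m/t_2)$. Each selection adds at most $L/m$ to the corresponding diagonal entry of $X$.

For the second, let $D$ be the diagonal matrix with entry $(G^2)_{qq}$ at each feature $(q,j)$. Then $\|D\|\le1$. Also $\|(G^2)^\circ\|\le1$, since this matrix is a difference of two positive semidefinite matrices of norm at most one. The $y_p$ are independent, $\|y_p\|\le1$, and

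$$\sum_pE[y_py_p^T]=\frac1{t_2}\big(D+V(G^2)^\circ V^T\big)\preceq2I .$$

Lemma A.3(b), applied to the centered matrices $y_py_p^T$, gives $\|Y\|^2=O(\log m)$.

For the third, fix $p$. The $x_{p,i}$ have disjoint supports and squared norms at most $L/t_1$. So both $X_p$ and $\operatorname{diag}X_p$ lie between $0$ and $(L/t_1)I$. This gives

$$\|X_p^\circ\|\le\frac L{t_1},\qquad(X_p^\circ)^2\preceq2X_p^2+2(\operatorname{diag}X_p)^2\preceq\frac{2L}{t_1}\big(X_p+\operatorname{diag}X_p\big).$$

Two distinct indices share a part with some probability $\pi\le1/t_1$. Hence

$$E[X^\circ]=\frac\pi{t_2}V(G^2)^\circ V^T,\qquad E[\operatorname{diag}X]=\frac D{t_2}.$$

It follows that $\|E[X^\circ]\|\le1/\tau^2$ and $\|\sum_pE[(X_p^\circ)^2]\|\le6L/\tau^2$. Lemma A.3(b) now gives

$$\|X^\circ\|=O\Big(\frac{\sqrt{L\log m}}\tau+\frac{L\log m}{t_1}\Big),$$

which completes (11).

*Spectrum.* Take $\eta=\delta/(1000\Lambda)$. Put $\gamma=2\eta\delta/\tau$ and $\sigma=5\eta^2\Lambda/\tau=\gamma/400$. For a unit vector $w$,

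$$\frac{2\eta}{\sqrt{t_1}}\big|(Qw)^TYV^Tw\big|\le\frac14\|Qw\|^2+\frac{4\eta^2\Lambda}{t_1}.$$

Together with (10) and (11), this yields

$$C_0-\tfrac14Q-\sigma I\ \preceq\ C-\eta^2\kappa I\ \preceq\ C_0+\tfrac14Q+\sigma I. \tag{12}$$

The vector $Vu$ is an eigenvector of both $C_0\pm\frac14Q$, with eigenvalue $\lambda^*=1+2\eta\lambda_1(G)/\tau\ge1+\gamma$. All other eigenvalues of $C_0+\frac14Q$ are at most $\lambda^*-\gamma$. So (12) gives $1\le\lambda_1\le2$ and $\lambda_1-\lambda_2\ge\gamma-2\sigma$. Therefore

$$\Delta\ge\frac\gamma4=\frac{\delta^2}{2000\Lambda\tau}.$$

Evaluating the upper bound in (12) at $u_1$ gives

$$\lambda^*-\sigma\le\lambda^*-\gamma\sin^2\angle(u_1,Vu)+\sigma,$$

so $\sin^2\angle(u_1,Vu)\le1/200$. If $(u_1^Tw)^2\ge0.99$, the triangle inequality for angles gives $(w^TVu)^2\ge0.97$. The map $z\mapsto V(z;\Omega^Tz)/\sqrt2$ is an isometry that sends $u_0$ to $Vu$. Applying its transpose to $w$ and normalizing solves the dense eigenproblem.

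*Size.* A data vector has at most $t_2+m/t_1\le2m/t_1$ nonzeros. A feature has at most $t_1+1+O(m\log m/t_2)=\tilde O(m/t_2)$ nonzeros. Hence $N\le2m^2+d\le3m^2$. Finally,

$$r\le\operatorname{tr}C\le2m+2\eta^2m+\eta^2\kappa d\le5m .$$

The construction takes time $\tilde O(m^2)$. ∎

**Proof of Corollary 3.8.** Apply Theorem 3.7 with $\delta\ge m^{-c/8}$. We bound the additive term in each case, omitting logarithmic factors.

In case 1, it is at most $(m^2/\delta^2)^{1-c}\le m^2$.

In case 2, choose $t_1t_2=m$, so that $\tau=\sqrt m$. The term is at most $(m^2/\tau)(\tau/\delta^2)^{1-c}\le m^{2-c/2}\delta^{-2}\le m^2$.

In case 3, choose $t_1=m$ and $t_2=1$, so that $s_1\le2$. The term is at most $m(\sqrt m/\delta^2)^{2-c}\le m^{2-c/2}\delta^{-4}\le m^2$. ∎

### A.2 Technical Lemmas

**Lemma A.1.** *Let $\hat X$ be an $m$-sample of $X$. Then $E\hat X=X$, and for every fixed matrix $L$ and vector $x$,*

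$$E\|L(\hat X-X)x\|^2\le\frac{\|X\|_F^2}m\sum_lx_l^2\sum_{k:\,X_{kl}\ne0}\|Le_k\|^2 .$$

*Proof.* Assume $X\ne0$. A single draw $X'$ has mean $X$, and

$$E\|LX'x\|^2=\sum_{X_{kl}\ne0}\frac{X_{kl}^2}{\|X\|_F^2}\cdot\frac{\|X\|_F^4}{X_{kl}^2}\,x_l^2\|Le_k\|^2 .$$

The variance is at most this second moment, and averaging $m$ draws divides it by $m$. ∎

**Lemma A.2.** *Define $f_{-1}=0$, $f_0=1$ and $f_{t+1}(x)=(1+\beta)xf_t(x)-\beta f_{t-1}(x)$. For $x\in[0,1-1/K]$,*

$$|f_t(x)-\beta f_{t-1}(x)|\le(2t+1)\beta^{t/2},\qquad\sum_{t\ge0}\ \max_{0\le x\le1-1/K}|f_t(x)|\le K .$$

*Proof.* Let $\zeta=\sqrt\beta=1-K^{-1/2}$. Then

$$\frac{2\zeta}{1+\zeta^2}=1-\frac{(1-\zeta)^2}{1+\zeta^2}\ge1-\frac1K .$$

So $(1+\beta)x=2\zeta\cos\phi$ for some real $\phi$. The recurrence gives $f_t=\zeta^t\sin((t+1)\phi)/\sin\phi$, understood as a limit when $\phi=0$. Hence $|f_t|\le(t+1)\zeta^t$. Both claims follow, since $\sum_t(t+1)\zeta^t=(1-\zeta)^{-2}=K$. ∎

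The last lemma collects two published inequalities.

**Lemma A.3.**

*(a) (Achlioptas, 2003.) If $\Xi\in\mathbb R^{d\times h}$ has independent uniform entries $\pm1/\sqrt h$, then for every fixed $y$,*

$$P\Big(\big|\|\Xi^Ty\|^2-\|y\|^2\big|>\tfrac14\|y\|^2\Big)\le2e^{-h/80}.$$

*(b) (Tropp, 2012.) Let $Z_i$ be independent symmetric $d\times d$ matrices with mean zero, $\|Z_i\|\le b$ and $\|\sum_iE[Z_i^2]\|\le v$. Then*

$$P\Big(\Big\|\sum_iZ_i\Big\|\ge t\Big)\le2d\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
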